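# One-Call Methods for Common Solutions of Variational Inequalities and Monotone Inclusions Arriving in an Unannounced Order

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study common solutions of $k$ monotone inclusions with Lipschitz single-valued parts and of any number of inverse strongly monotone variational inequalities in an infinite-dimensional real Hilbert space. One problem is active in each round. The order is fixed in advance, but a method learns which problem is active only after choosing its point. With Tseng's two evaluations per round, the sum of the squared residuals stays bounded. We find how fast this sum must grow over $N$ rounds when only one evaluation is allowed, in the worst case over instances with a primal–dual solution of bounded norm. For deterministic methods, the optimal order is $N^{1/3}$ if $k=1$ and $N$ if $k\ge2$. For randomized methods, it is $N^{1/3}$ in expectation for every fixed $k\ge1$. The order $N^{1/3}$ is attained by an inertial method with a delayed Tseng correction.

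**Keywords:** variational inequality problem; monotone inclusion problem; Tseng method; single-call method; lower complexity bound

**MSC:** 47H05; 47J25; 65K15; 68Q25

## 1. Introduction

Throughout, $\mathcal H$ is a real Hilbert space, and $\Pi_{\mathcal D}$ is the metric projection onto a nonempty closed convex set $\mathcal D$. For $\mathcal T:\mathcal H\to\mathcal H$, the variational inequality problem (VIP) reads

$$\text{find } x^*\in\mathcal D \text{ such that } \langle \mathcal Tx^*,y-x^*\rangle\ge0\quad\forall y\in\mathcal D. \tag{1}$$

For a monotone Lipschitz mapping $\mathcal P$ and a maximal monotone mapping $\mathcal Q$, the monotone inclusion problem (MIP) reads

$$\text{find } x^*\in\mathcal H \text{ such that } 0\in(\mathcal P+\mathcal Q)x^*. \tag{2}$$

The forward–backward method, studied in 1979 by Lions and Mercier [1], evaluates the single-valued mapping once per step. This is enough under inverse strong monotonicity, but not under monotonicity alone.

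In 2000, Tseng [2] extended the extragradient idea of Korpelevich [3] by adding a second evaluation:

$$y_t=(I+\lambda\mathcal Q)^{-1}(x_t-\lambda\mathcal Px_t),\qquad x_{t+1}=y_t-\lambda(\mathcal Py_t-\mathcal Px_t). \tag{3}$$

In 2020, Malitsky and Tam [4] showed that, for a single inclusion, a stored value can replace this evaluation:

$$x_{t+1}=(I+\lambda\mathcal Q)^{-1}(x_t-2\lambda\mathcal Px_t+\lambda\mathcal Px_{t-1}). \tag{4}$$

Such one-call methods go back to Popov [5]; see also [6].

In 2022, Husain et al. [7] considered a common solution of (1) and (2), with $\mathcal T$ inverse strongly monotone. Their inertial viscosity scheme alternates a forward–backward step for (1) with the step (3) for (2). It therefore evaluates $\mathcal T$ once and $\mathcal P$ twice. Both steps move towards every common solution, so they can be applied to any number of problems in any order.

In 2023, Feng et al. [8] found that stored values can fail when the problem changes. For periodic bilinear games, they proved that the extragradient method converges, while the optimistic method and negative momentum can diverge. This is the closest earlier result, and it concerns those particular methods. A related comparison of same-sample and independent-sample extragradient steps appears in [9].

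These results lead to the following question.

*If the problems arrive in an unannounced order, can any method replace Tseng's second evaluation, and at what cost?*

We measure cost by the sum of the squared residuals of the active problems over $N$ rounds. Under the normalization of Section 2, we obtain the following worst-case orders in infinite dimension.

| Problems | Two calls | One call, deterministic | One call, randomized |
|---|---|---|---|
| One MIP and one VIP, as in [7] | at most $2$ | $N^{1/3}$ | between $N^{1/4}$ and $N^{1/3}$ |
| One MIP, any number of VIPs | at most $2$ | $N^{1/3}$ | $N^{1/3}$ |
| Fixed $k\ge2$ MIPs, any number of VIPs | at most $2$ | $N$ | $N^{1/3}$ |
| $N$ MIPs, any number of VIPs | at most $2$ | $N$ | $N$ |

The two-call column is classical. To our knowledge, the other columns are new. The lower bounds allow unlimited memory and computation and make no linear-span assumption. They rely on the order being unannounced, and they do not apply to a method that chooses the order itself.

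Several ingredients come from earlier work. Our method projects onto separating half-spaces, as in [10]. Its pull towards stored points, with parameters of orders $1/k$ and $1/\sqrt k$, follows the variance reduction scheme of [11]. The lower bounds use resisting oracles [12] and randomly rotated chains with dead zones [13,14]. Randomization is also known to be necessary for dimension-free rates in nonsmooth nonconvex optimization [15].

## 2. Preliminaries

We use the terminology of [16]. The letters $c$ and $C$ denote positive absolute constants.

We absorb the step size into the operators. An *instance* consists of:

- $k$ inclusions (2), where $\mathcal P_i:\mathcal H\to\mathcal H$ is monotone and $\frac12$-Lipschitz, and $\mathcal Q_i$ is maximal monotone with resolvent $J_i=(I+\mathcal Q_i)^{-1}$;
- any family of problems (1), where each $\mathcal T:\mathcal H\to\mathcal H$ is $1$-inverse strongly monotone.

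We assume that there is a common solution $x^*$ with

$$\|x^*\|^2+\sum_{i=1}^k\|\mathcal P_ix^*\|^2\le1. \tag{5}$$

Replacing the right side by $R^2$ multiplies all squared residual bounds by $R^2$. The *residual* at $x$ is $\|x-J_i(x-\mathcal P_ix)\|$ for an inclusion and $\|x-\Pi_{\mathcal D}(x-\mathcal Tx)\|$ for a variational inequality.

A *control* assigns one active problem to each round. It is fixed in advance, so it cannot depend on the random choices of the method. In round $t$, a *one-call method* proceeds as follows.

1. It chooses $x_t\in\mathcal H$ as a measurable function of its past observations and, if it is randomized, of a random seed.
2. It is told which problem is active and receives $\mathcal P_ix_t$ or $\mathcal Tx_t$.
3. It may then use the resolvent or projection of that problem.

The method knows $k$ and $N$. Let $r_t$ be the residual of the active problem at $x_t$, and put

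$$\mathcal E_N=\sum_{t=1}^N r_t^2 .$$

Let $\mathsf R_k(N)$ be the infimum, over randomized one-call methods, of the supremum of $\mathbb E\,\mathcal E_N$ over instances and controls. Define $\mathsf D_k(N)$ in the same way for deterministic methods.

**Lemma 1** ([2,16]). *Start at $x_1=0$. Apply (3) with $\lambda=1$ in MIP rounds, and set $x_{t+1}=\Pi_{\mathcal D}(x_t-\mathcal Tx_t)$ in VIP rounds. Then $\mathcal E_N\le2$ for every control.*

**Proof.** Tseng's inequality gives $\|x_{t+1}-x^*\|^2\le\|x_t-x^*\|^2-\frac34r_t^2$ in MIP rounds. The mapping $\Pi_{\mathcal D}(I-\mathcal T)$ is $\frac23$-averaged, so the same holds in VIP rounds with $\frac12$ in place of $\frac34$. Sum over $t$. ∎

An augmented Lagrangian lifting turns all the problems into equations. For $z=(x,p_1,\dots,p_k)\in\mathcal H^{k+1}$, put $s_i=x-J_i(x-p_i)$. Let $F_iz$ have $x$-component $\frac14(\mathcal P_ix-p_i+s_i)$, $p_i$-component $\frac14s_i$, and all other components zero. For each VIP, put

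$$Gz=\big(\tfrac12(x-\Pi_{\mathcal D}(x-\mathcal Tx)),0,\dots,0\big).$$

**Lemma 2.** *Each $F_i$ is monotone and nonexpansive, and each $G$ is firmly nonexpansive. They all vanish at $z^*=(x^*,\mathcal P_1x^*,\dots,\mathcal P_kx^*)$. The residual of a problem at $x$ is at most $9$ times the norm of the corresponding operator at $z$.*

**Proof.** Put $y=J_i(x-p_i)$ and $q=s_i-p_i\in\mathcal Q_iy$. Writing $\Delta$ for the increment between two points, we have

$$4\langle\Delta F_i,\Delta z\rangle=\langle\Delta\mathcal P_i,\Delta x\rangle+\langle\Delta q,\Delta y\rangle+\|\Delta s_i\|^2\ge0.$$

Since $q=(I-J_i)(x-p_i)$, we have $\|\Delta q\|\le\sqrt2\|\Delta z\|$. The two components of $4\Delta F_i$ thus have norms at most $2\|\Delta z\|$ and $3\|\Delta z\|$, so $F_i$ is nonexpansive. The residual is at most $\|s_i\|+\|\mathcal P_ix-p_i\|\le4\sqrt5\,\|F_iz\|$. The claims about $G$ hold because $\Pi_{\mathcal D}(I-\mathcal T)$ is nonexpansive. Substitution shows that $z^*$ is a common zero. ∎

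The following planar mapping gives no information about its zero along a half-line. We write $t_+=\max\{t,0\}$.

**Lemma 3.** *The mapping*

$$\Psi(u,s)=\big(u-(u-s)_+,\;1-(u-s)_+\big)$$

*is monotone and $2$-Lipschitz. Its only zero is $(1,0)$, and $\Psi(0,s)=(0,1)$ for all $s\ge0$.*

**Proof.** The mapping is continuous and piecewise affine, with Jacobians $\begin{pmatrix}1&0\\0&0\end{pmatrix}$ and $\begin{pmatrix}0&1\\-1&1\end{pmatrix}$. Both have positive semidefinite symmetric part and norm less than $2$. The other claims are immediate. ∎

We also need a form of the random rotation argument of [13,14].

**Lemma 4.** *Fix $m,M\in\mathbb N$ and $\delta>0$. Let $U:\mathbb R^m\to\mathbb R^d\subset\mathcal H$ be a uniformly random linear isometry, with $d=d(m,M,\delta)$ large enough. Suppose that a deterministic procedure adaptively makes at most $M$ requests, each for a vector $U^*x$ or a vector $Uw$. With probability at least $7/8$, every requested $U^*x$ satisfies*

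$$\operatorname{dist}(U^*x,W)\le\delta\|x\|,$$

*where $W$ is the span of the vectors $w$ in earlier requests.*

**Proof.** By projecting, we may assume that each $x$ lies in $\mathbb R^d$. Let $S$ be the span of the earlier vectors $x$ and $Uw$.

Given the answers so far, the law of $U$ is invariant under $U\mapsto OU$ for all orthogonal $O$ fixing $S$ pointwise. This follows by induction. An answer $U^*x$ is invariant under the subgroup that also fixes $x$, and an answer $Uw$ is equivariant. In either case, averaging a regular conditional distribution over the compact group gives a version invariant under the new stabilizer.

For each requested $x$, let $q$ be its normalized component orthogonal to $S$, omitting zero components. These vectors $q$ are orthonormal. By invariance, $\mathbb E\|U^*q\|^2\le m/(d-M)$. With probability at least $7/8$, therefore,

$$\sum_q\|U^*q\|^2\le\eta^2:=\frac{8Mm}{d-M}.$$

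On this event, $\|U^*y\|\le\eta\|y\|$ for every $y$ in the span of the vectors $q$. Write $x=Uw+y$ with $w\in W$ and such a $y$. Since $(I-UU^*)x=(I-UU^*)y$, we have $\|x\|^2\ge(1-\eta^2)\|y\|^2$. Hence $\|U^*x-w\|\le\eta(1-\eta^2)^{-1/2}\|x\|$, which is at most $\delta\|x\|$ for large $d$. ∎

## 3. Main Result

**Theorem 1.** *Let $\mathcal H$ be infinite-dimensional, $N\ge4$ and $1\le k\le N$. In the setting of Section 2, the following hold.*

*(i) For randomized one-call methods,*

$$c\max\{N^{1/3},k\}\le\mathsf R_k(N)\le C\min\{kN^{1/3},\sqrt{kN}\}.$$

*(ii) For deterministic one-call methods,*

$$cN^{1/3}\le\mathsf D_1(N)\le CN^{1/3},\qquad \frac N{16}\le\mathsf D_k(N)\le CN\quad(k\ge2).$$

*(iii) For instances with exactly one MIP and one VIP, the optimal deterministic order is still $N^{1/3}$. On this class, every randomized one-call method has worst-case expected cost at least $cN^{1/4}$.*

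The upper bounds hold in every real Hilbert space and use one resolvent or projection of the active problem per round. The lower bounds hold with $\mathcal Q_i=0$ and $\mathcal T=0$, even if each set $\mathcal D$ is disclosed completely when it becomes active.

To prove Theorem 1, we first analyze a method and then construct the hard instances.

### 3.1. An Inertial Method with a Delayed Tseng Correction

We work with the operators of Lemma 2. Playing $z\in\mathcal H^{k+1}$ means choosing its first component as $x_t$. Fix $a\in(0,1]$ and put

$$\alpha=\frac1{32k},\qquad \beta=\frac1{32\sqrt k}.$$

The method stores a center $v$ and, for each $i$, two records $(u_i,h_i)$ and $(w_i,y_i,g_i)$. All these vectors are initially zero. The records define the set

$$K=\{\zeta:\langle g_i,\zeta-y_i\rangle\le0,\ i=1,\dots,k\}.$$

**Algorithm 1** (one round).

*Step 1.* Draw $j$ uniformly from $\{1,\dots,k\}$. Play $z=v-a\,h_j/\|h_j\|$, with $z=v$ if $h_j=0$. Let $g$ be the value of the active operator at $z$.

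*Step 2.* If a VIP is active, set $v^+=\Pi_K(v-g/2)$ when $\|g\|\ge2a$, and $v^+=v$ otherwise.

*Step 3.* If the $i$th MIP is active, put $\Gamma=\langle g,v-z\rangle-a^2$. Let $\chi=1$ if $\Gamma>0$ and $\chi=0$ otherwise. Compute

$$q=\alpha(v-u_i)+\chi\big[\alpha(v-w_i)+\beta(g-g_i)\big].$$

Replace $(u_i,h_i)$ by $(v,g)$. If $\chi=1$, also replace $(w_i,y_i,g_i)$ by $(v,z,g)$. With the updated $K$, set $v^+=\Pi_K(v-q)$.

The next round starts from $v^+$. The term $\beta(g-g_i)$ is Tseng's correction, formed from evaluations made in different rounds. The terms with $\alpha$ are negative inertial terms. For $k=1$, the method is deterministic.

**Lemma 5.** *For every instance and control, Algorithm 1 satisfies*

$$\mathbb E\,\mathcal E_N\le C\Big(Na^2+\min\Big\{\frac{k^{3/2}}a,\frac k{a^2}\Big\}\Big), \tag{6}$$

$$\mathbb E\sum_{t=1}^Nr_t\le C\Big(Na+\sqrt{kN}+\frac{k^{3/2}}a\Big). \tag{7}$$

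**Proof.** Monotonicity gives $z^*\in K$ at all times. Also, $v\in K$ at the start of every round. Define

$$\Phi=\|v-z^*\|^2+\alpha\sum_i\big(\|u_i-z^*\|^2+\|w_i-z^*\|^2+\|g_i-F_iw_i\|^2\big)+2\beta\sum_i\langle g_i,y_i-z^*\rangle .$$

Every term is nonnegative. By (5), initially $\Phi\le1+3\alpha k\le2$.

*Decrease in VIP rounds.* Suppose that $\|g\|\ge2a$. Firm nonexpansiveness gives

$$\langle g,v-z^*\rangle\ge\|g\|^2-a\|g\|\ge\tfrac12\|g\|^2.$$

Hence $\Phi^+\le\Phi-\frac14\|g\|^2$. In the other VIP rounds, $\Phi$ does not change.

*Decrease in MIP rounds.* Using the records before the update, put

$$A=\|v-u_i\|,\qquad B=\|v-w_i\|,\qquad E=\|g_i-F_iw_i\|.$$

The projection inequality and $\|v^+-v+q\|^2\ge\frac12\|v^+-v\|^2-\|q\|^2$ give

$$\|v^+-z^*\|^2\le\|v-z^*\|^2-2\langle q,v-z^*\rangle+2\|q\|^2-\tfrac12\|v^+-v\|^2.$$

For $u=u_i$ and $u=w_i$, we use the identity

$$-2\langle v-u,v-z^*\rangle+\|v-z^*\|^2-\|u-z^*\|^2=-\|v-u\|^2.$$

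Since $v$ belongs to the old set $K$, we also have

$$-\langle g-g_i,v-z^*\rangle+\langle g,z-z^*\rangle-\langle g_i,y_i-z^*\rangle=\langle g,z-v\rangle+\langle g_i,v-y_i\rangle\le-\langle g,v-z\rangle.$$

Together with $\|g-F_iv\|\le a$, these relations yield

$$\Phi^+-\Phi\le2\|q\|^2-\tfrac12\|v^+-v\|^2-\alpha A^2+\chi\big[\alpha(a^2-B^2-E^2)-2\beta\langle g,v-z\rangle\big].$$

Now $\|g-g_i\|\le a+B+E$, $\alpha\le\beta$ and $32\beta^2=\alpha$. Thus $\|q\|\le\alpha A+\chi\beta(2B+a+E)$, and

$$2\|q\|^2\le\tfrac\alpha4A^2+\chi\alpha\big(B^2+\tfrac14a^2+\tfrac14E^2\big).$$

Since $\frac54\alpha\le2\beta$, we conclude that

$$\Phi^+\le\Phi-\tfrac12\|v^+-v\|^2-\tfrac\alpha2A^2-2\beta\chi\Gamma.$$

So $\Phi$ never increases, and $\|v-z^*\|\le2$ throughout. On every run, the VIP rounds satisfy $\sum\|g\|^2\le8+4Na^2$, and the MIP rounds satisfy

$$\sum\|v^+-v\|^2\le4,\qquad\sum A^2\le128k,\qquad\sum\chi\Gamma\le32\sqrt k. \tag{8}$$

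*Bounding the residuals.* In a round with the $i$th MIP active, put $\varepsilon=\|F_iv\|\le2$ and $\omega=\|F_iv-h_i\|$, where $h_i$ is taken before the update. We have $\omega\le2$ at the first appearance of $i$, and $\omega\le A+a$ afterwards. By (8),

$$\sum\omega^2\le260k+2Na^2.$$

Call an MIP round *useful* if $\varepsilon\ge\max\{8a,4\omega\}$. Since $\|g\|\le\varepsilon+a$ in MIP rounds, all remaining rounds, including the VIP rounds, satisfy

$$\sum_{\text{not useful}}\|g\|^2\le C(k+Na^2). \tag{9}$$

Whether a round is useful is determined before $j$ is drawn, because the control is fixed in advance. In a useful round, $h_i\ne0$, $\|g\|\le2\varepsilon$, and

$$\langle F_iv,h_i/\|h_i\|\rangle\ge\varepsilon-2\omega\ge\varepsilon/2.$$

With conditional probability $1/k$ we have $j=i$, and then $\Gamma\ge a\varepsilon/2-2a^2\ge a\varepsilon/4$. In that case $\chi=1$ and $v^+$ lies in the new half-space, so

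$$2\varepsilon\|v-v^+\|\ge\langle g,v-v^+\rangle\ge\langle g,v-z\rangle\ge a\varepsilon/4.$$

Thus $\|v-v^+\|\ge a/8$. Taking expectations in (8), we obtain

$$\mathbb E\sum_{\text{useful}}\varepsilon\le\frac{128k^{3/2}}a,\qquad \mathbb E\,\#\{\text{useful rounds}\}\le\frac{256k}{a^2}.$$

These bounds, $\varepsilon\le2$, (9) and Lemma 2 give (6). Applying the Cauchy–Schwarz inequality to (9) gives (7). ∎

### 3.2. Hard Instances

In this subsection $\mathcal Q_i=0$ and $\mathcal T=0$, so the residuals are $\|\mathcal P_ix\|$ and $\operatorname{dist}(x,\mathcal D)$. We allow Lipschitz constants up to $6$ and a common solution of norm at most $2$. Replacing $\mathcal P(x)$ by $\mathcal P(2x)/24$ and $\mathcal D$ by $\mathcal D/2$ restores the normalization and changes costs by a bounded factor.

Consider a random family of monotone mappings $\mathcal P_1,\dots,\mathcal P_n$ and closed convex sets $\mathcal D_1,\dots,\mathcal D_n$ with these bounds. Repetitions are allowed, in a fixed pattern. Call the family *$(n,\rho)$-hard* if it has the following property. Whenever each $x_j$ is chosen deterministically from $\mathcal D_1,\dots,\mathcal D_j$ and $\mathcal P_1x_1,\dots,\mathcal P_{j-1}x_{j-1}$, the implication

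$$\sum_{j=1}^n\operatorname{dist}(x_j,\mathcal D_j)^2\le\rho\quad\Longrightarrow\quad\min_{j\le n}\|\mathcal P_jx_j\|\ge\tfrac12 \tag{10}$$

holds with probability at least $7/8$.

**Lemma 6.** *Given an $(n,\rho)$-hard family and $N\ge4n$, for every randomized one-call method there are a realization of the family and a control such that*

$$\mathbb E\,\mathcal E_N\ge\min\Big\{\frac n{16},\frac{N\rho}{32n}\Big\}.$$

**Proof.** In each round, toss an independent coin with success probability $p=2n/N\le\frac12$. After exactly $j-1<n$ successes, a success activates $\mathcal P_j$ and a failure activates $\mathcal D_j$. After the $n$th success, activate $\mathcal D_n$.

Let $Z$ be the sum of $\operatorname{dist}(x_t,\mathcal D_j)^2$ over the MIP rounds $t\le N$, where $j$ is the current index. The point $x_t$ and the set $\mathcal D_j$ are independent of the current coin. Averaging over all the randomness therefore gives

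$$\mathbb EZ\le\frac p{1-p}\,\mathbb E\,\mathcal E_N\le\frac{4n}N\,\mathbb E\,\mathcal E_N.$$

Suppose that $\mathbb E\,\mathcal E_N\le N\rho/(32n)$. Then $Z\le\rho$ with probability at least $7/8$. The $n$th success has mean time $N/2$, so it occurs by round $N$ with probability at least $1/2$. Conditionally on such coin tosses and on the method's seed, (10) applies to the points played in MIP rounds.

Hence $\mathcal E_N\ge n/4$ with probability at least $1/4$, and $\mathbb E\,\mathcal E_N\ge n/16$. Finally, fix a realization and a control whose expected cost is at least the average. ∎

The first family uses one affine operator. Moving constraints force successive evaluation points apart, and the resulting change in the operator masks the effect of a small displacement such as the one in Step 1.

**Lemma 7.** *For every $n$, there is an $\big(n,\frac1{2500(n+1)}\big)$-hard family with $\mathcal P_1=\dots=\mathcal P_n$ affine.*

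**Proof.** Let $e_0,\dots,e_{n+1},f_0,\dots,f_n$ be an orthonormal basis of $\mathbb R^{2n+3}$. Write $(f\wedge e)\xi=\langle e,\xi\rangle f-\langle f,\xi\rangle e$, and put

$$b=(n+1)^{-1/2},\qquad A=f_0\wedge e_0+\sum_{l=1}^nf_l\wedge(e_l-e_{l+1}).$$

Then $A$ is skew and $\|A\|\le2$. With $U$ as in Lemma 4, define

$$\mathcal Px=U(AU^*x+e_0),$$

$$\mathcal D_j=\{x:\ \|x\|\le2,\ \langle x,Ue_0\rangle=0,\ \langle x,Ue_l\rangle=b\ \ (1\le l\le j)\}.$$

The point $U(f_0+b\sum_{l=1}^{n+1}e_l)$ is a common solution of norm $\sqrt2$.

Put $\xi_j=U^*x_j$ and $w_j=A\xi_j+e_0$. All the information used in choosing the $x_j$ is obtained by requesting $Ue_0,Ue_1$ and then, for each $j$, requesting $U^*x_j$, $Uw_j$ and $Ue_{j+1}$. Apply Lemma 4 with tolerance $\delta/3$, where $\delta=(b/50)(b/10)^n$.

Assume the event of that lemma and the premise of (10). Then $\|x_j\|\le3$, and

$$\operatorname{dist}(\xi_j,W_j)\le\delta,\qquad W_j=\operatorname{span}\{e_0,\dots,e_j,w_1,\dots,w_{j-1}\}.$$

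Define

$$E_j=\operatorname{span}\{e_0,\dots,e_j,f_0,\dots,f_{j-1}\},\qquad \tau_j=\operatorname{dist}(\xi_j,E_j),\qquad \sigma_j=\operatorname{dist}(x_j,\mathcal D_j).$$

The premise says that $\sum\sigma_j^2\le(b/50)^2$. Since $AE_j+e_0\subset E_{j+1}$, we have

$$\operatorname{dist}(w_j,E_{j+1})\le2\tau_j. \tag{11}$$

Let $\Pi$ project onto $\operatorname{span}\{f_0,\dots,f_n\}$. The vector $(I-\Pi)\xi_j$ lies within $\sigma_j+\tau_j$ of $b(e_1+\dots+e_j)$. Moreover, $\Pi A\Pi=0$ and $A(e_1+\dots+e_j)=f_j$. Hence

$$\|\Pi w_j-bf_j\|\le2(\sigma_j+\tau_j). \tag{12}$$

We prove by induction that $\sum_{l\le j}\tau_l\le\delta(10/b)^j$ and $|\langle f_0,\xi_j\rangle|\le\frac12$. Write the projection of $\xi_j$ onto $W_j$ as

$$\zeta=\zeta_0+\sum_{l<j}\mu_lw_l,\qquad\zeta_0\in\operatorname{span}\{e_0,\dots,e_j\}.$$

The induction hypothesis gives $\sum_{l<j}\tau_l\le b/50$; for $j=1$ this sum is empty. By (12),

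$$\Big\|\Pi\zeta-b\sum_{l<j}\mu_lf_l\Big\|\le0.08\,b\|\mu\|_2.$$

Since $\|\zeta\|\le3$, it follows that $b\|\mu\|_2\le4$. Therefore $|\langle f_0,\xi_j\rangle|\le0.32+\delta\le\frac12$. By (11), we also have $\tau_j\le\delta+(8/b)\sum_{l<j}\tau_l$, so

$$\sum_{l\le j}\tau_l\le\delta+\frac9b\,\delta\Big(\frac{10}b\Big)^{j-1}\le\delta\Big(\frac{10}b\Big)^j.$$

This completes the induction. Finally, $\|\mathcal Px_j\|\ge\langle e_0,w_j\rangle=1-\langle f_0,\xi_j\rangle\ge\frac12$. ∎

The second family has a single constraint set, known in advance.

**Lemma 8.** *Let $e\in\mathcal H$ be a unit vector, $\mathcal D=\{x\perp e:\|x\|\le2\}$ and $m=256n$. There is a random monotone $6$-Lipschitz mapping $\mathcal P$ with a zero in $\mathcal D$ and the following property. For every deterministic procedure making at most $n$ evaluations, with probability at least $7/8$, if all evaluation points lie within $1/(16m)$ of $\mathcal D$, then all values have norm at least $1$.*

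*In particular, repeating $\mathcal P$ and $\mathcal D$ gives an $(n,(16m)^{-2})$-hard family.*

**Proof.** Put $\delta=\frac12m^{-3/2}$. In $\mathbb R^m$, with basis $e_1,\dots,e_m$, define

$$h=\delta(1,\dots,1),\qquad w^*=2\delta(m,m-1,\dots,1),$$

$$S(w)=\big(0,(w_1-\delta)_+,\dots,(w_{m-1}-\delta)_+\big).$$

The mapping $S$ is nonexpansive. With $\kappa=(2m+1)\delta$, we have

$$w^*-S(w^*)+h=\kappa e_1,\qquad\|w^*\|\le1,\qquad\|h\|=\frac1{2m},\qquad\langle h,w^*\rangle\ge\frac1{4m}.$$

Take $U:\mathbb R\times\mathbb R^m\to e^\perp$ as in Lemma 4, with $M=2n$ and tolerance $\delta/3$. For $x=se+x'$ with $x'\perp e$, put

$$(u,w)=U^*x,\qquad\ell=s+\langle h,w^*-w\rangle,\qquad\theta=(u-\ell)_+,$$

and define

$$\mathcal Px=x'+(1-\theta)e+U\big(-\theta,\ \theta h-S(w)-\kappa e_1\big). \tag{13}$$

Let $B$ be the linear part of $x\mapsto(u,\ell)$, so that $\|B\|^2\le\frac54$. Then

$$\mathcal Px=B^*\Psi(u,\ell)+U\big(0,\ w-S(w)+h-\kappa e_1\big)+(I-UU^*)x'.$$

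The three summands are monotone, with Lipschitz constants at most $\frac52$, $2$ and $1$. Substitution shows that $\mathcal P$ vanishes at $U(1,w^*)\in\mathcal D$.

By (13), each evaluation takes one request of each kind. Assume the event of Lemma 4, and suppose that all evaluation points lie within $1/(16m)$ of $\mathcal D$. We show by induction that, at the $j$th evaluation, $\theta=0$ and the argument of $U$ in (13) lies in $\{0\}\times\operatorname{span}\{e_1,\dots,e_j\}$.

Since $\|x\|\le3$, the induction hypothesis and Lemma 4 give $\|(u,w_j,\dots,w_m)\|\le\delta$. Thus

$$\langle h,w\rangle\le3\delta\sqrt n+\delta\le4\delta\sqrt n=\frac1{8m}.$$

It follows that

$$\ell\ge-\frac1{16m}+\frac1{4m}-\frac1{8m}=\frac1{16m}\ge\delta\ge u.$$

Hence $\theta=0$. Also, $S(w)$ is supported on the first $j$ coordinates, which completes the induction. By (13), $\langle\mathcal Px,e\rangle=1$ at every evaluation. ∎

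The third family shows that the number of inclusions matters.

**Lemma 9.** *For every $n$, there is an $(n,n)$-hard family with $n$ affine mappings.*

**Proof.** Let $f_0,\dots,f_n$ be an orthonormal basis of $\mathbb R^{n+1}$. Take every $\mathcal D_j$ to be the unit ball, and put

$$\mathcal P_jx=U(f_j\wedge f_0)(U^*x-f_0).$$

Then $Uf_0$ is a common solution. With $\xi_j=U^*x_j$, we have $\mathcal P_jx_j=Uw_j$, where

$$w_j=(\langle f_0,\xi_j\rangle-1)f_j-\langle f_j,\xi_j\rangle f_0.$$

The premise of (10) gives $\|x_j\|\le2\sqrt n$. Put $\delta=1/(10n)$ and apply Lemma 4 with tolerance $\delta/(2\sqrt n)$. On its event, $\xi_j$ is within $\delta$ of its projection $\zeta=\sum_{l<j}\mu_lw_l$ onto the span of the earlier $w_l$. In particular, $|\langle f_j,\xi_j\rangle|\le\delta$.

Suppose inductively that $|\langle f_0,\xi_l\rangle|\le\frac12$ for $l<j$. Then $\|\mu\|_2\le2\|\zeta\|\le4\sqrt n$, so

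$$|\langle f_0,\xi_j\rangle|\le\delta+\delta\sqrt n\,\|\mu\|_2\le\tfrac12.$$

Thus $\|w_j\|\ge\frac12$ for all $j$. ∎

### 3.3. Proof of Theorem 1

**Upper bounds.** In (6), choose $a=k^{1/2}N^{-1/3}$ if $k\le N^{1/3}$, and $a=(k/N)^{1/4}$ otherwise. This proves the upper bound in (i). For $k=1$, Algorithm 1 is deterministic, which gives the bound $CN^{1/3}$ in (ii) and (iii). Always playing $x_t=0$ gives $r_t\le\frac52\|x^*\|$, so $\mathsf D_k(N)\le CN$.

**Randomized lower bounds.** Apply Lemma 6 three times, setting unused inclusions equal to zero.

- Lemma 7 with $n=\lfloor(N/4)^{1/3}\rfloor$ gives $cN^{1/3}$ with one MIP.
- Lemma 9 with $n=\min\{k,\lfloor N/4\rfloor\}$ gives $ck$.
- Lemma 8 with $n=\lfloor(N/4)^{1/4}\rfloor$ gives $cN^{1/4}$ with one MIP and one VIP.

**Deterministic lower bounds.** We distinguish two cases.

*Case I: one MIP and one VIP.* Use Lemma 8 with $n=\lfloor N^{1/3}\rfloor$. Run the method, activating the MIP when $\operatorname{dist}(x_t,\mathcal D)\le1/(16m)$ and the VIP otherwise. After $n$ MIP rounds, activate only the VIP.

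Fix a realization of $\mathcal P$ for which the conclusion of Lemma 8 holds. Since the method is deterministic, the resulting control is a fixed sequence. If there are $n$ MIP rounds, then $\mathcal E_N\ge n$. Otherwise, at least $N-n+1\ge N/2$ rounds have residual greater than $1/(16m)$. In both cases, $\mathcal E_N\ge cN^{1/3}$.

*Case II: $k\ge2$.* Fix a unit vector $e$ and label two inclusions $+$ and $-$. Simulate the method as follows. If $\langle x_t,e\rangle\ge0$, report the label $+$ and the value $e/4$. Otherwise, report the label $-$ and the value $-e/4$. All resolvents are the identity.

After $N$ rounds, choose a unit vector $f$ orthogonal to $e,x_1,\dots,x_N$. With $u=\langle x,f\rangle$ and $s=\langle x,e\rangle$, define

$$\mathcal P_\pm x=\tfrac14\big[\Psi_1(u,\pm s)\,f\pm\Psi_2(u,\pm s)\,e\big]. \tag{14}$$

By Lemma 3, these mappings are monotone and $\frac12$-Lipschitz, and both vanish at $f$. At $x_t$ we have $u=0$, and $\pm s\ge0$ for the reported label. Hence they reproduce every simulated answer. With the simulated labels as the control, $r_t=\frac14$ in every round, and $\mathcal E_N=N/16$. ∎

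## 4. Consequences

The pair (14) gives an obstruction in the spirit of [8] that covers all deterministic one-call methods. Its control need not be periodic.

**Corollary 1.** *For every deterministic one-call method in dimension at least $N+2$, there are two convex–concave zero-sum games and a control for which the residual equals $\frac14$ in each of the first $N$ rounds. The games have $\frac12$-Lipschitz gradients and a common saddle point of norm $1$.*

*The residual can be kept equal to $\frac14$ forever in either of the following cases:*

*(a) $\mathcal H$ is nonseparable;*

*(b) $\mathcal H=\mathbb R^2$, and each $x_t$ lies in the span of the previously returned values.*

**Proof.** The mapping $\Psi$ equals $(\partial_u\mathcal L,-\partial_s\mathcal L)$ for the convex–concave function

$$\mathcal L(u,s)=\tfrac12u^2-s-\tfrac12(u-s)_+^2.$$

Apply Case II. In case (a), some unit vector $f$ is orthogonal to $e$ and to the entire infinite simulation. In case (b), all simulated points are multiples of $e$. ∎

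Part (b) covers optimistic, multistep inertial and anchored methods started and anchored at the origin, with any deterministic rule for their scalar parameters.

**Corollary 2.** *Let $\mathcal H$ be infinite-dimensional and $1\le k(N)\le N$. Then $\mathsf R_{k(N)}(N)/N\to0$ if and only if $k(N)/N\to0$.*

**Proof.** By Theorem 1(i), this ratio lies between $ck/N$ and $C\sqrt{k/N}$. ∎

For unsquared residuals and fixed $k$, randomization recovers the two-call rate.

**Corollary 3.** *For $N\ge k^{3/2}$, Algorithm 1 with $a=k^{3/4}N^{-1/2}$ satisfies*

$$\mathbb E\,\frac1N\sum_{t=1}^Nr_t\le\frac{Ck^{3/4}}{\sqrt N}.$$

*In infinite dimension, with arbitrarily many VIPs, the order $N^{-1/2}$ is optimal even if further evaluations of the active problem are allowed after $x_t$ is chosen.*

**Proof.** The upper bound follows from (7). For the lower bound, take orthonormal vectors $e_t$ and independent uniform signs $\sigma_t$. In round $t$, activate the VIP with $\mathcal T=0$ and $\mathcal D_t=\{x:\langle x,e_t\rangle=\sigma_tN^{-1/2}\}$. These sets have a common point of norm $1$. Since $x_t$ is independent of $\sigma_t$, we have $\mathbb E\,r_t\ge N^{-1/2}$. ∎

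## 5. Numerical Example

Take (14) in $\mathbb R^2$ with $f=(1,0)$ and $e=(0,1)$. The only common solution is $(1,0)$. For each method, activate $\mathcal P_+$ when the second coordinate of its current point is nonnegative, and $\mathcal P_-$ otherwise.

Table 1 compares (3) and (4) with $\lambda=1$ and $x_1=0$. In (4), the stored value is the one received in the preceding round and is initially zero.

**Table 1.** The first iterates, rounded to four decimals.

| $t$ | Two calls, (3) | One call, (4) |
|---|---|---|
| 1 | $(0,\ 0)$ | $(0,\ 0)$ |
| 2 | $(0.0625,\ -0.1875)$ | $(0,\ -0.5)$ |
| 3 | $(0.0781,\ 0.0352)$ | $(0,\ 0.25)$ |
| 4 | $(0.1292,\ -0.1465)$ | $(0,\ -0.5)$ |
| 5 | $(0.1550,\ 0.0534)$ | $(0,\ 0.25)$ |
| 6 | $(0.1978,\ -0.1184)$ | $(0,\ -0.5)$ |

The one-call sequence cycles on the vertical axis. Tseng's method evaluates the same operator on the other side of the horizontal axis, which reveals the direction of the solution. Each operator has the single zero $(1,0)$, so the proof of Lemma 1 shows that the two-call sequence converges to it.

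## 6. Conclusions

When problems with a common solution arrive in an unannounced order, no use of memory or inertia reproduces the bounded sum of squared residuals given by Tseng's second evaluation. In infinite dimension, two monotone inclusions already force linear growth on every deterministic one-call method. Randomization lowers the optimal order to $N^{1/3}$ for a fixed number of inclusions and arbitrarily many inverse strongly monotone variational inequalities.

Two questions remain open. We have not determined the sharp joint dependence of $\mathsf R_k(N)$ on $k$ and $N$. Also, our randomized lower bound of order $N^{1/3}$ uses a growing number of constraint sets. For exactly one MIP and one VIP, we have only placed the randomized exponent between $1/4$ and $1/3$.
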